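# Lower Bounds for ReLU Pyramid Operators with Monotone Output Weights and Their Sharpness in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yu, and Li built two-hidden-layer ReLU operators from translates of a pyramid. We study all operators formed from $N$ pyramids $\max\{0,R_j-|x-t_j|_1\}$ in dimension $d\ge2$, with arbitrary fixed centers and radii, whose output weights are nondecreasing, possibly nonlinear, functionals of the target. We prove that their worst-case error on the Hölder class of order $0<\alpha\le2$ is at least $cN^{-2\alpha/(2d+\alpha)}$, even in $L^1$. Thus they cannot reach the usual order $N^{-\alpha/d}$. The bound is attained for $d=2,3$, in the plane on an explicit tilted grid. It remains valid for convex second-layer activations vanishing at $-\infty$, and for $d\ge4$ the exponential activation attains it up to a logarithmic factor. With the same restrictions, we determine the loss of accuracy caused by sharing first-layer neurons.

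## 1. Introduction

A neural network operator has hidden layers that are fixed in advance and output weights that are read off from the target function. Such operators go back to Cardaliaguet and Euvrard [2], and their convergence has been studied for many activations and architectures; see, for example, [3–5]. Typically, each output weight is a nonnegative multiple of a sample of the target.

Write $r(s)=\max\{0,s\}$. Chen, Yu, and Li [1] observed that the pyramid

$$\sigma(x_1,x_2)=\tfrac34\,r\left(1-\tfrac12|x_1+x_2|-\tfrac12|x_1-x_2|\right)\tag{1}$$

needs only four ReLU neurons in a first hidden layer and one in a second. They placed $N\sim4n^2$ copies of radius $n^{-1/2}$ on the grid $n^{-1}\mathbb Z^2$ and obtained operators $\mathcal N_n$ satisfying

$$|\mathcal N_nf-f|\le\frac32\Big(2+\frac1{\sqrt n}\Big)^2\omega\Big(f;\frac1{\sqrt n}\Big)+\frac{2\|f\|_\infty}{\sqrt n}\Big(11+\frac3{2\sqrt n}\Big)\quad\text{on }[-1,1]^2.\tag{2}$$

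Here $\omega$ is the modulus of continuity in the maximum norm. For Lipschitz functions, (2) gives the order $N^{-1/4}$. We ask how much can be gained by choosing the centers, the radii, and the weights in the best possible way, as long as the weights remain monotone in $f$.

The closest work we know is that of Nguyen, Westerhout, Nguyen, and Guo [6], who quantify a density theorem of Wang and Qu [7] for the same pyramids in $\mathbb R^d$. With weights of both signs, they obtain the $L^p$ order $N^{-\alpha/d}$ for Sobolev functions of smoothness $\alpha\le1$ with a common compact support. Their lower bound concerns targets that spread over the whole space.

For positive linear operators, lower bounds go back to Korovkin [8], and Vasil'ev [9] studied operators of finite rank in several variables. However, a lower bound that uses only the rank $N$ cannot exceed $N^{-\alpha/d}$ for $\alpha\le2$, since piecewise linear interpolation has this order. Depth is no obstacle either, because two hidden ReLU layers represent every continuous piecewise linear function [10, 11].

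We show that pyramids with monotone weights nevertheless lose a power of $N$, and we find that power for $d=2,3$. In the plane, the best order is $N^{-2/5}$ for Lipschitz functions and $N^{-2/3}$ for functions with Lipschitz gradient. In (2), the term of order $\|f\|_\infty n^{-1/2}$ can be lowered to $\|f\|_\infty n^{-2}$ with asymptotically the same number of pyramids, and monotone weights cannot lower it further.

Several of our tools are classical. Test functions that avoid the nodes come from Bakhvalov's lower bounds for cubature [12]. Averaging over lattice rules is due to Korobov, and we use it in the form found in [13, 14]. Splitting the error of a kernel that does not reproduce constants is standard in the theory of Maz'ya and Schmidt [15]. The main new step is Lemma 7, which treats pyramids of all radii at once.

Section 2 defines the operators and states the results, and Section 3 proves them. Section 4 compares the orders and shows by an example that the monotonicity and convexity assumptions are needed.

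## 2. Construction of the Operators and Their Approximation Properties

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be compact with nonempty interior. We write $|x|$, $|x|_1$, and $|x|_\infty$ for the Euclidean, $\ell^1$, and maximum norms. Unless stated otherwise, positive constants $c,C$ depend only on $d$, $\alpha$, and $\Omega$. Put

$$\varphi_R(x)=r(R-|x|_1),\qquad\varphi=\varphi_1 .$$

For $d=2$, this is the kernel (1) in other coordinates:

$$\sigma(x)=\tfrac34\varphi(Ax),\qquad Ax=\Big(\frac{x_1+x_2}2,\frac{x_1-x_2}2\Big),\qquad|Ax|_1=|x|_\infty.\tag{3}$$

For positive integers $K,N$, let $\mathcal M(K,N)$ be the set of operators

$$Tf(x)=\sum_{j=1}^Nc_j(f)\,g_j(|x-t_j|_1),\qquad f\in C(\mathbb R^d),\tag{4}$$

where $g_j$ and $t_j\in\mathbb R^d$ do not depend on $f$, and the following conditions hold.

(B1) Each $g_j:[0,\infty)\to[0,\infty)$ is continuous and convex and tends to $0$ at infinity.

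(B2) For each $i$, the $i$th coordinates of $t_1,\dots,t_N$ take at most $K$ different values.

(B3) Each $c_j:C(\mathbb R^d)\to\mathbb R$ is monotone: $f\le\tilde f$ implies $c_j(f)\le c_j(\tilde f)$.

The $c_j$ need not be linear or continuous. Taking $K=N$ makes (B2) vacuous.

Formula (4) describes a network with two hidden layers. The first layer has at most $2dK$ neurons $r(\pm(x_i-t_{j,i}))$. The second has $N$ neurons, each connected to $2d$ first-layer neurons with equal weights. These are the local connections and shared weights emphasized in [1].

We call $T$ a *ReLU operator* if each $g_j(s)$ is a positive multiple of $r(R_j-s)$. Condition (B1) also allows any convex second-layer activation that vanishes at $-\infty$, such as $r^k$, softplus, or the exponential.

For $0<\alpha\le1$, let $W^\alpha$ consist of the functions on $\mathbb R^d$ with $|f|\le1$ and $|f(x)-f(y)|\le|x-y|^\alpha$. For $1<\alpha\le2$, we require instead $|f|\le1$, $|\nabla f|\le1$, and $|\nabla f(x)-\nabla f(y)|\le|x-y|^{\alpha-1}$. Set

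$$\rho_\alpha(K,N)=K^{-2\alpha/(2+\alpha)}+N^{-2\alpha/(2d+\alpha)}.$$

**Theorem 1.** *Let $d\ge2$ and $0<\alpha\le2$. Every $T\in\mathcal M(K,N)$ satisfies*

$$\sup_{f\in W^\alpha}\|Tf-f\|_{L^1(\Omega)}\ge c\,\rho_\alpha(K,N).\tag{5}$$

*If $T$ is linear, then also*

$$\max_{f\in\{1,x_1,\dots,x_d,|x|^2\}}\|Tf-f\|_{L^1(\Omega)}\ge c\big(K^{-1}+N^{-2/(d+1)}\big).\tag{6}$$

**Theorem 2.** *Let $0<\alpha\le2$. For all $K,N$, there is a linear $T\in\mathcal M(K,N)$, with each $c_j(f)$ a nonnegative multiple of $f(t_j)$, such that*

$$\sup_{f\in W^\alpha}\|Tf-f\|_{C(\Omega)}\le\begin{cases}C\rho_\alpha(K,N),&d=2,3,\\ C\rho_\alpha(K,N)\log^{2d}(N+1),&d\ge4.\end{cases}$$

*For $d=2,3$, $T$ is a ReLU operator. For $d\ge4$, its second layer uses the exponential activation. The centers may lie outside $\Omega$.*

For $d=2,3$, the optimal order is therefore $\rho_\alpha(K,N)$ in every $L^p(\Omega)$, $1\le p\le\infty$.

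We now give the planar construction in the setting of [1]. Let $m\ge2$ be even, let $M=m^2+1$, and put

$$\gamma_k=\frac1M\big((m+1)k_1+(m-1)k_2,\ (m+1)k_2-(m-1)k_1\big),\qquad k\in\mathbb Z^2.$$

These points form a square grid of mesh $\sqrt{2/M}$, whose axes make the angle $\arctan(1/m)$ with the diagonals. Let $\Pi$ truncate each coordinate to $[-1,1]$. For $h>0$ and $f\in C([-1,1]^2)$, define

$$\mathcal T_{m,h}f(x)=\frac2M\sum_{k\in\mathbb Z^2}f\big(\Pi(h\gamma_k)\big)\,\sigma\Big(\frac xh-\gamma_k\Big).\tag{7}$$

**Theorem 3.** *(i) At most $2M(h^{-1}+2)^2$ of the pyramids in (7) are not identically zero on $[-1,1]^2$. On this square,*

$$|\mathcal T_{m,h}f-f|\le\Big(1+\frac1{2M^2}\Big)\omega(f;h)+\frac{\|f\|_\infty}{M^2}.\tag{8}$$

*(ii) For every $C_0\ge1$, there are $h_0,c>0$, depending only on $C_0$, with the following property. Let*

$$Tf(x)=\sum_{j=1}^Nc_j(f)\,\sigma\Big(\frac{x-t_j}{h_j}\Big),$$

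*with arbitrary $t_j\in\mathbb R^2$, $h_j>0$, and monotone functionals $c_j$ on $C([-1,1]^2)$. Suppose that $0<h\le h_0$ and that $|Tf-f|\le C_0\,\omega(f;h)+\varepsilon\|f\|_\infty$ on $[-1,1]^2$ for every $f$. Then*

$$\varepsilon\ge c\,(1+Nh^2)^{-2}.$$

*Remark 4.* Take $h=n^{-1/2}$, and let $m$ be the largest even integer with $m^2+1\le2n$. Then (7) uses at most $(4+o(1))n^2$ pyramids, as $\mathcal N_n$ does, and

$$|\mathcal T_{m,h}f-f|\le(1+o(1))\Big(\omega\big(f;n^{-1/2}\big)+\frac{\|f\|_\infty}{4n^2}\Big).$$

By (ii), the order $n^{-2}$ cannot be improved with $O(n^2)$ pyramids and monotone weights, whatever fixed constant stands in front of $\omega$.

*Remark 5.* The term containing $K$ in (5) measures the cost of sharing first-layer neurons. In the coordinates (3), the centers of [1] have $K=O(n)=O(\sqrt N)$. Hence no choice of radii and monotone weights on that grid does better than $N^{-\alpha/(2+\alpha)}$. To reach the optimal planar order, one needs $K\ge cN^{(2+\alpha)/(4+\alpha)}$, and $K$ of this order suffices.

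## 3. Proof of the Main Results

We begin with the lower bounds. Fix concentric cubes $Q\subset Q_1\subset Q_2\subset\Omega$, parallel to the axes, with sides $\ell,2\ell,3\ell$, where $\ell\le1$. Write $x=(x_1,x')$ and $Q=J\times Q'$, and let $e_1$ be the first unit vector. Call $h$ *admissible* if $\ell/(6h)$ is a positive integer.

For a pyramid $\Phi(x)=\varphi_R(x-t)$, put

$$D=\{x'\in\mathbb R^{d-1}:|x'-t'|_1<R\}.$$

The first lemma concerns wide pyramids.

**Lemma 6.** *Let $h$ be admissible and $R>h$.*

*(a) If $t_1\in J$, then $|D\cap Q'|\le2^{d+1}h^{-2}\int_{Q_1}\Phi$.*

*(b) If $Z\subset\mathbb R$ is $h$-periodic and has measure at least $h/4$ in each period, then*

$$\int_{Q_1}\Phi\le2^{d+3}\int_{Q_2\cap\{x_1\in Z\}}\Phi .$$

*Proof.* Put $\theta=h/(2R)<1/2$ and $\tilde x=t+(1-\theta)(x-t)$. If $\Phi(x)>0$, then $|\tilde x-x|_1\le h/2$ and $\Phi(\tilde x)=(1-\theta)\Phi(x)+h/2$. Consequently, for $|s|\le h/2$,

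$$\Phi(\tilde x+se_1)\ge\tfrac12\Phi(x)+\tfrac h2-|s|,\qquad|\tilde x+se_1-x|_1\le h.\tag{9}$$

(a) Take $x=(t_1,x')$ with $x'\in D\cap Q'$. The affine map $(s,x')\mapsto\tilde x+se_1$ has Jacobian at least $2^{1-d}$ and takes these points into $Q_1$. Integrating (9) gives $\int_{Q_1}\Phi\ge2^{1-d}(h^2/4)|D\cap Q'|$.

(b) Let $\Phi_Z(x)=\mathbf 1_Z(x_1)\Phi(x)$. For $x\in Q_1$ with $\Phi(x)>0$, (9) gives

$$\frac h8\Phi(x)\le\int_{-h/2}^{h/2}\Phi_Z(\tilde x+se_1)\,ds.$$

We integrate over these $x$. For fixed $s$, the map $x\mapsto\tilde x+se_1$ has Jacobian at least $2^{-d}$ and takes them into $Q_2$. Hence $\frac h8\int_{Q_1}\Phi\le2^dh\int_{Q_2}\Phi_Z$. □

By (B1), the second derivative $\mu_j$ of $g_j$ is a nonnegative measure on $(0,\infty)$, and $g_j(s)=\int r(R-s)\,d\mu_j(R)$ for $s\ge0$. Thus, for any $a_j\ge0$,

$$F(x):=\sum_{j=1}^Na_jg_j(|x-t_j|_1)=\sum_{j=1}^Na_j\int\varphi_R(x-t_j)\,d\mu_j(R).\tag{10}$$

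Given $h$, write $F=F^{\le}+F^{>}$ by splitting the integrals into $R\le h$ and $R>h$. Put

$$\nu(h)=\min\{Kh,Nh^d\}.$$

The next lemma shows that narrow pyramids cannot add up to an almost constant function. The reason is that the integral of a pyramid over $x'$ is a convex function of $x_1$ on either side of $t_1$, with second derivative at least $2R^{-2}$ times its value.

**Lemma 7.** *Suppose that (B1) and (B2) hold and that $h$ is admissible. Every $F$ of the form (10) satisfies*

$$c\le(1+\nu(h))^2\,\|F-1\|_{L^1(Q)}+\int_{Q_1}F^{>}.$$

*Proof.* Put $q=\ell/(6h)$. Divide $Q'$ into $q^{d-1}$ cubes $E$ of side $6h$, and let $E^0$ be the cube concentric with $E$ of side $2h$. Divide $J$ into

$$n=\big\lceil2\min\{K,\,2^{d-1}Nq^{1-d}\}\big\rceil$$

intervals $I$ of length $p=\ell/n$. Then

$$h/p\le C(1+\nu(h)).\tag{11}$$

Call a box $I\times E$ *marked* if, for some center $t_j$, the coordinate $t_{j,1}$ lies in the interior of $I$ and $t_j'$ has maximum-norm distance less than $h$ from $E$. Each center marks at most $2^{d-1}$ boxes, and at most $K$ intervals $I$ occur in marked boxes. By the choice of $n$, at least half of the $nq^{d-1}$ boxes are unmarked.

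For $I=[a,a+p]$, let $\psi_I(s)=\sin^2(\pi(s-a)/p)$ on $I$ and $\psi_I=0$ elsewhere. Its derivative is Lipschitz, and

$$\int\psi_I=p/2,\qquad\int\psi_I''=0,\qquad|\psi_I''|\le2\pi^2p^{-2}.$$

Define $X_{I,E}(G)=\int_{I\times E}G(x)\psi_I''(x_1)\,dx$. Let $\Phi=\varphi_R(\cdot-t)$, where $t$ is one of the centers, and write $w=R-|x'-t'|_1$. Two integrations by parts in $x_1$ give

$$X_{I,E}(\Phi)=\int_{D\cap E}\big[\psi_I(t_1+w)+\psi_I(t_1-w)-2\psi_I(t_1)\big]\,dx'.\tag{12}$$

*Narrow pyramids.* We claim that, if $R\le h$ and $I\times E$ is unmarked, then

$$X_{I,E}(\Phi)\ge2h^{-2}\int_{I\times E^0}\Phi(x)\psi_I(x_1)\,dx.\tag{13}$$

Since the box is unmarked, either $D\cap E$ is empty or $\psi_I(t_1)=0$. Hence (12) is nonnegative, which proves (13) when $D$ misses $E^0$.

If $D$ meets $E^0$, then $D\subset E$ and $\psi_I(t_1)=0$. Let $v$ be the volume of the unit $\ell^1$ ball in $\mathbb R^{d-1}$. Integrating with respect to $|x'-t'|_1$, we find

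$$X_{I,E}(\Phi)=v(d-1)\int_{-R}^R(R-|s|)^{d-2}\psi_I(t_1+s)\,ds,$$

$$\int_{\mathbb R^d}\Phi(x)\psi_I(x_1)\,dx=\frac vd\int_{-R}^R(R-|s|)^d\psi_I(t_1+s)\,ds.$$

The first quantity is at least $d(d-1)R^{-2}\ge2h^{-2}$ times the second. This proves (13).

*Wide pyramids.* Let $X$ be the sum of the $X_{I,E}$ over the unmarked boxes. The sum $\sum_I\psi_I(t_1)$ is at most $1$ and vanishes unless $t_1\in J$. For $R>h$, (12) and Lemma 6(a) therefore give

$$X(\Phi)\ge-2^{d+2}h^{-2}\int_{Q_1}\Phi.\tag{14}$$

*Summation.* Let $\Psi(x)$ be the sum of $\psi_I(x_1)\mathbf 1_{E^0}(x')$ over the unmarked boxes. It is supported in $Q$, satisfies $0\le\Psi\le1$, and has $\int\Psi\ge3^{1-d}\ell^d/4$.

Integrate (13) and (14) against $a_j\,d\mu_j$ and sum. Since $X(1)=0$, we obtain

$$2\pi^2\frac{h^2}{p^2}\|F-1\|_{L^1(Q)}\ge h^2X(F)\ge2\int\Psi F^{\le}-2^{d+2}\int_{Q_1}F^{>}.$$

Moreover, $F^{\le}=1+(F-1)-F^{>}$ gives

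$$\int\Psi F^{\le}\ge\frac{3^{1-d}\ell^d}4-\|F-1\|_{L^1(Q)}-\int_{Q_1}F^{>}.$$

These two inequalities and (11) prove the lemma. □

Next we use monotonicity to show that an accurate operator puts little weight on wide pyramids. Fix a smooth $1$-periodic function $u:\mathbb R\to[0,1]$ with $u=0$ on $[0,\frac14]$ and $u=1$ on $[\frac12,\frac34]$. Put $u_h(x)=u(x_1/h)$ and $\Delta(f)=\|Tf-f\|_{L^1(\Omega)}$.

**Lemma 8.** *There is $c_1=c_1(d,\Omega)>0$ such that, for every $T\in\mathcal M(K,N)$, admissible $h$, and positive integer $L$,*

$$c_1\le(1+\nu(h))^2\big(\Delta(0)+\Delta(1)\big)+\sum_{l=0}^L\Delta\Big(\frac lL\Big)+\sum_{l=0}^{L-1}\Delta\Big(\frac{l+u_h}L\Big).\tag{15}$$

*Proof.* Let $\Sigma$ denote the total of the last two sums in (15), and put $f_l=(l+u_h)/L$. Since $l/L\le f_l\le(l+1)/L$, the numbers

$$a_j^0=\sum_{l=0}^{L-1}\Big[c_j(f_l)-c_j\Big(\frac lL\Big)\Big],\qquad a_j^1=\sum_{l=0}^{L-1}\Big[c_j\Big(\frac{l+1}L\Big)-c_j(f_l)\Big]$$

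are nonnegative by (B3). Let $F_0$ and $F_1$ be the sums (10) with these coefficients. Then

$$\|F_0-u_h\|_{L^1(\Omega)}\le\Sigma,\qquad\|F_1-(1-u_h)\|_{L^1(\Omega)}\le\Sigma.$$

Apply Lemma 6(b) to the wide pyramids of $F_0$ with the set $\{u_h=0\}$, and to those of $F_1$ with the set $\{u_h=1\}$. This gives

$$\int_{Q_1}F_i^{>}\le2^{d+3}\int_{Q_2\cap\{u_h=i\}}F_i\le2^{d+3}\Sigma,\qquad i=0,1.$$

The sum $F=F_0+F_1$ telescopes to $T1-T0$, so $\|F-1\|_{L^1(Q)}\le\Delta(0)+\Delta(1)$. Since $F^{>}=F_0^{>}+F_1^{>}$, Lemma 7 yields (15). □

*Proof of Theorem 1.* Let $\varepsilon$ be the supremum in (5). For admissible $h$, the quantities defining $W^\alpha$ are at most $Ch^{-\alpha}$ for the function $u_h$. Hence, with $L=\lceil Ch^{-\alpha}\rceil$, all test functions in (15) belong to $W^\alpha$. Therefore,

$$c\le\varepsilon\big(\nu(h)^2+h^{-\alpha}\big).$$

For $h=\ell/(6\lceil K^{2/(2+\alpha)}\rceil)$, the bracket is at most $CK^{2\alpha/(2+\alpha)}$. For $h=\ell/(6\lceil N^{2/(2d+\alpha)}\rceil)$, it is at most $CN^{2\alpha/(2d+\alpha)}$. The two choices together prove (5).

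If $T$ is linear, then it is positive. For $f\in W^2$,

$$|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le\tfrac12|y-x|^2.$$

Apply $T$ in the variable $y$ and evaluate at $x\in\Omega$. As in Korovkin's theorem [8], this gives

$$|Tf(x)-f(x)|\le C\sum_{P\in\{1,x_1,\dots,x_d,|x|^2\}}|TP(x)-P(x)|.$$

Integrating and using (5) with $\alpha=2$ proves (6). □

We turn to the constructions. Given an integer $M\ge2$ and $z\in\mathbb Z^d$, take the nodes $\lambda=k+jz/M$, where $k\in\mathbb Z^d$ and $0\le j<M$, counted with multiplicity. Write

$$\mathcal SG(y)=\frac1M\sum_\lambda G(y-\lambda).$$

We use the following kernels, each of integral one:

$$\kappa=\tfrac32\varphi\quad(d=2),\qquad\kappa=3\varphi\quad(d=3),\qquad\kappa(x)=2^{-d}e^{-|x|_1}\quad(d\ge4).$$

Let $P_d(x)=\sum_{k\in\mathbb Z^d}\varphi(x-k)$.

**Lemma 9.** *Let $d\in\{2,3\}$. Then $0\le P_d\le1$. If all the integers $z_i$ and $z_1\pm\dots\pm z_d$ are coprime to $M$, then*

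$$\mathcal S\kappa(y)=1+\frac{\kappa(0)P_d(My)-1}{M^2}.\tag{16}$$

*Proof.* Let $B$ be the $1$-periodic function equal to $s^2-s+\frac16$ on $[0,1]$. We first show that

$$P_3(x)=\frac13+2\sum_{i=1}^3B(x_i)-\frac12\sum_{\pm,\pm}B(x_1\pm x_2\pm x_3).\tag{17}$$

Both sides are even and $1$-periodic in each variable, so we may assume $x\in[0,\frac12]^3$. Put $s=x_1+x_2+x_3$ and $y_i=2x_i-s$. Only $k=0$ and the three unit vectors contribute to $P_3$, so

$$P_3(x)=r(1-s)+\sum_ir(y_i).\tag{18}$$

At most one $y_i$ is positive, and $y_i\le\min\{s,\frac12\}$. Hence $P_3\le1$.

Up to sign, the four arguments in the last sum of (17) are $s,y_1,y_2,y_3$. Their squares add up to $4|x|^2$, and $|y_i|\le1$. Also,

$$B(\tau)=\tau^2-|\tau|+\tfrac16-2r(|\tau|-1)\qquad(|\tau|\le2).$$

The right side of (17) thus equals $1-\frac32s+\frac12\sum_i|y_i|+r(s-1)$. Since $\sum_i|y_i|=2\sum_ir(y_i)+s$, this agrees with (18), and (17) follows.

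Setting $x_3=0$ gives $P_2\le1$ and

$$P_2(x)=\tfrac23+2B(x_1)+2B(x_2)-B(x_1+x_2)-B(x_1-x_2).\tag{19}$$

For $a$ coprime to $M$, the Fourier series $B(\tau)=\sum_{k\ne0}e^{2\pi ik\tau}/(2\pi^2k^2)$ gives Raabe's formula

$$\frac1M\sum_{j=0}^{M-1}B\Big(\tau-\frac{ja}M\Big)=\frac{B(M\tau)}{M^2}.$$

Applying it to each term of (17) and (19) proves (16). □

**Lemma 10.** *For $d=2$, let $M=m^2+1$ with $m\ge2$ even. For $d\ge3$, let $M\ge17$ be prime. Put $\eta_M=M^{-2}$ if $d\le3$, and $\eta_M=M^{-2}\log^{2d}M$ if $d\ge4$. Then there is $z\in\mathbb Z^d$ such that, with $G_i(x)=x_i\kappa(x)$,*

$$\|\mathcal S\kappa-1\|_\infty\le C\eta_M,\qquad\|\mathcal SG_i\|_\infty\le C/M\quad(1\le i\le d).\tag{20}$$

*For $d=2$, one may take $z=(1,m)$.*

*Proof.* Each $G_i$ is odd and hence has integral zero.

*Case $d=2$.* The integers $1$, $m$, and $1\pm m$ are coprime to $M$, because $M$ is odd and $M\equiv2\pmod{m\pm1}$. So Lemma 9 gives the first estimate.

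The nodes form a lattice of covolume $1/M$. It contains the orthogonal vectors $(1,m)/M$ and $(m,-1)/M$, both of length $\delta=M^{-1/2}$, which therefore form a basis. Thus $\mathcal SG_i(y)$ is a midpoint rule for $\int G_i$ on squares of side $\delta$.

The function $G_i$ is Lipschitz and compactly supported, and it is locally a polynomial of degree at most two off finitely many segments. The $O(\delta^{-1})$ squares that meet these segments contribute an error $O(\delta^3)$ each. The other $O(\delta^{-2})$ squares in the support contribute $O(\delta^4)$ each. The total is $O(\delta^2)=O(1/M)$.

*Preparation for $d\ge3$.* Choose $z$ uniformly at random from $\{0,\dots,M-1\}^d$. For each $k\in\mathbb Z^d\setminus M\mathbb Z^d$, the event $k\cdot z\equiv0\pmod M$ has probability $1/M$.

Write $\widehat G(\xi)=\int G(x)e^{-2\pi i\xi\cdot x}dx$. For $G=\kappa$ or $G=G_i$, provided that $\sum_k|\widehat G(k)|<\infty$, the Fourier series of the periodization of $G$ gives

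$$\mathcal SG(y)=\sum_{k\cdot z\equiv0\ (\mathrm{mod}\ M)}\widehat G(k)e^{2\pi ik\cdot y}.\tag{21}$$

*Case $d=3$.* We first check that $\sum_k|\widehat{G_i}(k)|<\infty$. Let $\mathcal B$ be the space of Fourier transforms of finite measures. If $V\in\mathcal B$ and $\chi\in C_c^\infty$, then $\sum_k|\widehat{\chi V}(k)|<\infty$, since $\sum_k|\widehat\chi(k-\xi)|$ is bounded in $\xi$. By a smooth partition of unity, it suffices to show that $\varphi$ is locally a smooth function times an element of $\mathcal B$.

On $\{|x|_1<1\}$, $\varphi$ agrees with $\sum_ir(1-|x_i|)-2$, which belongs to $\mathcal B$. On $\{x_1>0\}$,

$$\varphi(x)=e^{1-x_1}V(1-x_1,x_2,x_3),\qquad V(s,y)=e^{-s}r(s-|y|_1),$$

and the other five coordinate half-spaces are treated in the same way. Integrating first in $s$, we get

$$\iint V(s,y)e^{-i(\tau s+\xi\cdot y)}\,ds\,dy=4\prod_{l=1}^2\prod_\pm\frac1{1+i(\tau\pm\xi_l)}.$$

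Any three of the four linear forms $\tau\pm\xi_l$ are independent. So the product of any three of the four factors, in modulus and raised to the power $4/3$, is integrable on $\mathbb R^3$. The modulus of the full product is the geometric mean of these four integrable functions, and it is integrable by Hölder's inequality. Thus $V\in\mathcal B$, as required.

Now take $G=G_i$ in (21). The terms with $k\in M\mathbb Z^3$ add up to a Riemann sum of mesh $1/M$ for $\int G_i=0$. This sum is $O(1/M)$ because $G_i$ is Lipschitz and compactly supported.

The moduli of the remaining terms, summed also over $i$, have expectation at most $C/M$. Their sum is therefore at most $2C/M$ with probability at least $1/2$. The coprimality hypothesis of Lemma 9 fails with probability at most $7/M<1/2$. Hence some $z$ satisfies both estimates in (20).

*Case $d\ge4$.* Here $\widehat\kappa(k)=w(k):=\prod_i(1+4\pi^2k_i^2)^{-1}$, and differentiation gives $|\widehat{G_i}(k)|\le w(k)$. The sum of $w$ over $M\mathbb Z^d\setminus\{0\}$ is $O(M^{-2})$.

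Let $Y$ be the sum of $w(k)$ over those $k\notin M\mathbb Z^d$ with $k\cdot z\equiv0\pmod M$. Put $\beta=\frac12+\frac1{\log M}<1$. Then

$$\mathbb E\,Y^\beta\le\frac1M\sum_kw(k)^\beta\le\frac{(1+2\zeta(2\beta))^d}M\le\frac{C\log^dM}M.$$

Since $1/\beta\le2$ and $M^{2-1/\beta}\le e^4$, some $z$ gives $Y\le C\eta_M$. By (21), both quantities in (20) are then at most $C\eta_M$, and $\eta_M\le C/M$. □

*Proof of Theorem 2.* Take $M$ and $z$ as in Lemma 10, and put $h=M^{-2/\alpha}\le1/M$. Define

$$Tf(x)=\frac1M\sum_{\operatorname{dist}(h\lambda,\Omega)\le1}f(h\lambda)\,\kappa\Big(\frac xh-\lambda\Big).\tag{22}$$

The nodes form $M$ translates of $\mathbb Z^d$, so

$$\frac1M\sum_\lambda(1+|y-\lambda|^2)\,\kappa(y-\lambda)\le C\qquad(y\in\mathbb R^d).\tag{23}$$

Let $f\in W^\alpha$, $x\in\Omega$, and $y=x/h$. The nodes omitted from (22) have $|y-\lambda|>1/h$. By (23), restoring them changes the sum by at most $Ch^2$. Moreover,

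$$|f(h\lambda)-f(x)-h\,b\cdot(\lambda-y)|\le h^\alpha|\lambda-y|^\alpha,$$

where $b=0$ if $\alpha\le1$ and $b=\nabla f(x)$ otherwise. From (20) and (23),

$$|Tf(x)-f(x)|\le C\big(\eta_M+h/M+h^\alpha+h^2\big)\le C\eta_M.$$

For some constant $C_1\ge1$, the sum (22) has at most $C_1Mh^{-d}=C_1M^{(2d+\alpha)/\alpha}$ terms. Each coordinate of its centers lies in $(h/M)\mathbb Z$ and so takes at most $C_1M/h=C_1M^{(2+\alpha)/\alpha}$ values. Choose the largest $M$ allowed in Lemma 10 with

$$M\le M_*:=\min\big\{(K/C_1)^{\alpha/(2+\alpha)},\ (N/C_1)^{\alpha/(2d+\alpha)}\big\}.$$

Then $T\in\mathcal M(K,N)$, after adding zero terms if necessary, and $M\le N$. Consecutive allowed values of $M$ have bounded ratio, by Bertrand's postulate when $d\ge3$. Hence $M\ge cM_*$ and $M^{-2}\le C\rho_\alpha(K,N)$, which gives the stated bound.

If no allowed $M$ is at most $M_*$, then $\rho_\alpha(K,N)\ge c$, and $T=0$ suffices. □

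*Proof of Theorem 3.* (i) The points $A\gamma_k=\big(k_1(1,m)+k_2(m,-1)\big)/M$ are the planar nodes of Lemma 10, and $2\sigma=\kappa\circ A$. By (16),

$$\mathcal T_{m,h}1(x)=1+\frac{\frac32P_2(MAx/h)-1}{M^2}\in\Big[1-\frac1{M^2},\ 1+\frac1{2M^2}\Big].$$

If $x\in[-1,1]^2$ and $\sigma(x/h-\gamma_k)\ne0$, then $|x-\Pi(h\gamma_k)|_\infty\le|x-h\gamma_k|_\infty<h$. Therefore,

$$|\mathcal T_{m,h}f-f|\le\omega(f;h)\,\mathcal T_{m,h}1+\|f\|_\infty\,|\mathcal T_{m,h}1-1|,$$

which proves (8).

Only the points with $|\gamma_k|_\infty<h^{-1}+1$ contribute. The grid squares centered at them have area $2/M$ and lie in a square of side $2(h^{-1}+2)$. This gives the stated count.

(ii) After the substitution $y=Ax$, and restriction of targets to $\Omega=A([-1,1]^2)$, the operator $T$ belongs to $\mathcal M(N,N)$. The area of $\Omega$ is $2$. For admissible $H$, the hypothesis gives

$$\Delta(0)=0,\qquad\Delta(1)\le2\varepsilon,\qquad\Delta(u_H)\le2C_0\|u'\|_\infty\,h/H+2\varepsilon.$$

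Lemma 8 at scale $H$ with $L=1$ yields

$$c_1\le6\varepsilon(1+NH^2)^2+2C_0\|u'\|_\infty\,h/H.$$

Put $C_2=4C_0\|u'\|_\infty/c_1$ and $h_0=\ell/(6C_2)$. If $h\le h_0$, there is an admissible $H\in[C_2h,2C_2h]$. For this $H$, the last term is at most $c_1/2$, and so $\varepsilon\ge c(1+Nh^2)^{-2}$. □

## 4. Examples and Some Discussions

We first return to the grid of [1]. For $nh\ge1$, consider

$$f\mapsto(nh)^{-2}\sum_kf(k/n)\,\sigma\big((x-k/n)/h\big).$$

The midpoint estimate from Lemma 10 applies to $\sigma$ and $x_i\sigma$ with mesh $1/(nh)$. As in the proof of Theorem 2, the error on $W^\alpha$ is then $O(h^\alpha+(nh)^{-2})$. The choice $h=n^{-2/(2+\alpha)}$ shows that the order $N^{-\alpha/(2+\alpha)}$ in Remark 5 is attained.

The next example shows that the assumptions of Theorem 1 are needed. In the plane, let

$$\vartheta(x)=\tfrac14\big(\varphi_2(x)-2\varphi_1(x)\big)=\tfrac14\,r\big(1-\big||x|_1-1\big|\big)\ge0.$$

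For $x\in[0,1]^2$, put $s=x_1+x_2-1$ and $t=x_1-x_2$. The translates $\vartheta(x-k)$, $k\in\mathbb Z^2$, that do not vanish on this square are listed in Table 1.

Table 1: The translates of $\vartheta$ on $[0,1]^2$.

| $k$ | $4\vartheta(x-k)$ |
|---|---|
| $(0,0),\ (1,1)$ | $1-\lvert s\rvert$ |
| $(1,0),\ (0,1)$ | $1-\lvert t\rvert$ |
| $(2,1),\ (1,2)$ | $r(s)$ |
| $(-1,0),\ (0,-1)$ | $r(-s)$ |
| $(2,0),\ (1,-1)$ | $r(t)$ |
| $(0,2),\ (-1,1)$ | $r(-t)$ |

Summing gives $\sum_k\vartheta(x-k)=1$ and $\sum_kk\,\vartheta(x-k)=x$. Hence the operator $f\mapsto\sum_kf(hk)\vartheta(x/h-k)$ has error $O(h^\alpha)$ on $W^\alpha$ for $0<\alpha\le2$. It uses $N=O(h^{-2})$ pyramids on $\Omega$, so its order is $N^{-\alpha/2}$.

This operator can be written in the form (4) in two ways: with ReLU profiles and weights that violate (B3), or with monotone weights and a nonconvex profile. Thus neither (B3) nor the convexity in (B1) can be omitted. The operator is also positive and linear, so (B3) cannot be weakened to positivity of $T$.

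Table 2 collects the planar orders.

Table 2: Errors on $W^\alpha$ with $N$ pyramids in the plane.

| Operators | Order | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| Upper bound of [1, Remark 3] with the best radius, $\alpha\le1$ | $N^{-\alpha/(2+2\alpha)}$ | $N^{-1/4}$ | not treated |
| Grid of [1], monotone weights (exact order) | $N^{-\alpha/(2+\alpha)}$ | $N^{-1/3}$ | $N^{-1/2}$ |
| Arbitrary centers, monotone weights (exact order) | $N^{-2\alpha/(4+\alpha)}$ | $N^{-2/5}$ | $N^{-2/3}$ |
| Weights of both signs (attained with $\vartheta$) | $N^{-\alpha/2}$ | $N^{-1/2}$ | $N^{-1}$ |

Our lower bounds concern pyramids of a common shape and orientation, as in [1]. For $d\ge4$, two questions remain open. We do not know whether a logarithmic factor is necessary in Theorem 2, and we do not know whether ReLU operators alone attain the exponents in (5).
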